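\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Optimal Convergence Rate for Delay Constrained QoS over Unknown Lossy Channels, with Regular Utilities and No Starved Client}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers an access point that serves packets with deadlines over channels of unknown reliability. Hou and Kumar have shown that a positive fixed point of a bidding game maximizes total utility, and that their weighted transmission policy solves the access point's subproblem in the limit when bids are frozen. We let clients revise their bids in every period, by a smoothed form of a rule of Kelly, Maulloo, and Tan. For all strictly increasing, strictly concave, continuously differentiable utilities, we prove that the delivery ratios converge to the optimum with probability one.

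Suppose further that the optimum starves no client and that the utilities are regular, meaning that they have continuous negative second derivatives and at most polynomial singularities at zero. We prove that the expected utility gap after $T$ periods is $O(1/T)$, with no logarithmic factor, uniformly over all channels whose optimal delivery ratios exceed a given positive level. When all channels are lossy, no policy improves on this order, even if it knows the reliabilities. For lossy nondegenerate instances we also find the best leading constant, in the local minimax sense, and prove that the same policy attains it after a sublinear warm-up.
\end{abstract}

\section{Introduction}

We ask how quickly an access point (AP) can bring the total utility of delay constrained wireless clients to its maximum when it does not know their channels. A real-time flow lasts for finitely many periods, so we measure utility by the delivery ratios that are actually realized in $T$ periods.

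The scenario is that of Hou and Kumar \cite{HK10}. They decompose utility maximization into a problem for each client and a problem for the AP, and prove that a positive fixed point of a bidding game between them is optimal. They also prove that, for fixed bids, their \emph{weighted transmission} (WT) policy solves the AP's problem in the limit without channel knowledge. They do not prove that the game reaches its fixed point. Moreover, each round of the game presumes that WT has already converged, and the speed of WT is examined only by simulation.

We run the bidding and the scheduling on the same time scale. The AP uses WT unchanged. In place of the damped update of \cite{HK10}, each client computes a new bid in every period from its own count of delivered packets. Nobody needs the channel reliabilities or the horizon, and the AP does not need the utility functions.

We obtain three results. First, for all utilities allowed in \cite{HK10}, the delivery ratios converge to the system optimum with probability one (Theorem \ref{thm:conv}).

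Second, for regular utilities (Definition \ref{def:regular}) and optimal delivery ratios of at least $\epsilon>0$, the expected utility gap is at most $C/T$ for every $T$ (Theorem \ref{thm:rate}). The fastest bounds we know for comparable problems with unknown statistics are $O(\log T/T)$ \cite{N17} and, when only the outcome of the chosen action is seen, $O(\log^2T/T)$ \cite{BP17}. Our constant depends on the channels only through $\epsilon$. In particular, it stays bounded when the optimal prices of different clients are nearly tied.

Third, for regular utilities, a positive optimum, and lossy channels, the order $1/T$ is optimal. If the instance is also nondegenerate, the gap after a sublinear warm-up is $(L_0+L_1+o(1))/T$ for explicit constants $L_0$ and $L_1$, and no policy does better throughout a neighborhood of the true channels (Theorems \ref{thm:exact} and \ref{thm:lower}). With known channels the best constant is $L_0$, so $L_1$ is the exact cost of learning them. Logarithmic utilities give constant bids, so these results also strengthen the optimality theorem for WT in \cite{HK10} (Corollary \ref{cor:wt}).

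Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} gives the model. Section \ref{sec:utility} defines regret and splits it into two parts. Section \ref{sec:bid} presents the bidding rule and proves convergence. Section \ref{sec:rate} derives the rate and the exact constant, and Section \ref{sec:lower} the matching lower bounds. Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Hou, Borkar, and Kumar \cite{HBK09} have introduced the model and characterized its feasible region. Hou and Kumar \cite{HK10} have adapted Kelly's decomposition \cite{K97} to it. Hou and Kumar \cite{HK10b} have also treated time-varying channels and truthful auctions, and Deng, Wang, Chen, and Zhao \cite{DWCZ17} have treated general traffic patterns. These two works concern long-term averages, and their policies use the channel reliabilities. Singh, Hou, and Kumar \cite{SHK13} have studied the fluctuations of debt based policies. Guo and Hou \cite{GH19} have shown, for known channels and a single bottleneck, how to equalize the deficits of clients so that only one martingale fluctuation remains. Our term $L_0$ builds on this idea.

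There is also a literature on convergence rates. Kushner and Whiting \cite{KW04} and Stolyar \cite{S05} have proved the asymptotic optimality of gradient scheduling. Neely \cite{N17} has bounded its utility gap by $O(\log T/T)$ for smooth concave utilities, when the available rates are seen before each decision. He has also shown that the logarithm is necessary in a system different from ours \cite{N20}. Yang, Kumar, and Kroer \cite{YKK26} have obtained the rate $1/T$ up to logarithms for greedy online allocation. With bandit feedback, Agrawal and Devanur \cite{AD14} have obtained $1/\sqrt T$ up to logarithms for Lipschitz concave rewards. Berthet and Perchet \cite{BP17} have obtained $O(\log^2T/T)$ for smooth, strongly convex losses of the action frequencies, with constants that diverge as the optimum nears the boundary, together with a lower bound of order $1/T$. These frameworks are broader than ours in several respects, but their upper bounds all carry logarithms or a slower power.

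Several ideas below are borrowed. The bid $xU'(x)$ is the user adaptation rule of Kelly, Maulloo, and Tan \cite{KMT98}. Lemma \ref{lem:tight} is the standard greedy structure of polymatroids \cite{E70,F80}. In clinical trials, Hu, Zhang, and He \cite{HZH09} and Zhang \cite{Z26} have designed allocation rules that track an estimated target closely enough to attain the Cram\'er--Rao bound. The same mechanism produces our term $L_1$.

\section{System Model and Preliminaries}\label{sec:model}

There are $N$ clients, and time is divided into periods $t=1,2,\dots$ of $\tau$ slots. Each client has one new packet at the start of each period, which is discarded if it is undelivered at the end. In each slot a \emph{policy} transmits one undelivered packet or idles, based on past outcomes and an independent random seed. A transmission to client $n$ succeeds with probability $p_n\in(0,1]$, independently of the past, and the AP learns the outcome at once. Equivalently, the packet of client $n$ in period $t$ needs $G_n(t)$ attempts, where the $G_n(t)$ are independent geometric variables with means $1/p_n$. We call $p$ \emph{lossy} if all $p_n<1$.

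For a vector $a$ and a set $S$ of clients, we write $a_S:=\sum_{n\in S}a_n$. Products and quotients of vectors are taken coordinatewise, and $|a|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $A_n(t)$ be the number of slots given to client $n$ in period $t$, and let $Y_n(t)$ indicate delivery. Their totals over the first $t$ periods are $u_n(t)$ and $d_n(t)$, and $q(t):=d(t)/t$. Let $\F_t$ be generated by the seed and $G(1),\dots,G(t)$, and let $\pi(t):=\E[A(t+1)\mid\F_t]$. Every policy satisfies
\begin{equation}\label{eq:cap}
A_S(t+1)\le\min\{\tau,G_S(t+1)\},\qquad \pi_S(t)\le f(S):=\E\min\{\tau,G_S(1)\}.
\end{equation}
Under a \emph{priority order}, the AP always serves the first client in the order whose packet is undelivered. If $S$ is an initial segment of the order used in period $t+1$, we say that $S$ is \emph{served first}. Both relations in (\ref{eq:cap}) are then equalities. In the notation of \cite{HK10}, $f(S)=\tau-I_S$. A vector $q\ge0$ of long-term delivery ratios is feasible if and only if its workload $w=q/p$ satisfies $w_S\le f(S)$ for all $S$ \cite{HBK09}. In particular, $q_n\le p_nf(\{n\})=1-(1-p_n)^\tau$.

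The channel noise $m_n(t):=d_n(t)-p_nu_n(t)$ is a sum of martingale differences, one per slot. Each is a centered Bernoulli variable if the slot goes to client $n$, and is zero otherwise. Hence
\begin{equation}\label{eq:noise}
\E[Y_n(t+1)\mid\F_t]=p_n\pi_n(t),\qquad
\E[m_n(t)m_j(t)]=\one\{n=j\}(1-p_n)\E d_n(t).
\end{equation}
Hoeffding's lemma, applied slot by slot, gives $\E e^{\theta m_n(t)-\theta^2u_n(t)/8}\le1$. Taking $\theta=\pm8\eta p_n$ yields
\begin{equation}\label{eq:line}
\PP\big(|m_n(t)|>\eta p_nu_n(t)+\beta\big)\le2e^{-8\eta p_n\beta}\qquad(\eta,\beta>0).
\end{equation}
We also use Azuma's inequality: a sum of $t$ bounded martingale differences exceeds $y$ in absolute value with probability at most $2e^{-cy^2/t}$, and so has fourth moment $O(t^2)$.

Finally, we need a form of Chung's lemma \cite{C54}. If $v_t\ge0$ and $v_{t+1}\le(1-\alpha/t)v_t+Ct^{-j-1}$ for $t\ge t_0\ge\alpha>j>0$, then
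\begin{equation}\label{eq:chung}
v_t\le\frac{C}{\alpha-j}\,t^{-j}+v_{t_0}(t_0/t)^\alpha\qquad(t\ge t_0).
\end{equation}
This follows by induction from $1-y/t\le(t/(t+1))^y$, used with $y=j$ and $y=\alpha$.

\section{Utility Maximization and Regret Decomposition}\label{sec:utility}

Throughout, as in \cite{HK10}, the utility $U_n$ of client $n$ is strictly increasing, strictly concave, and continuously differentiable on $(0,1]$. Its value and derivative at $0$ are the possibly infinite limits. The benchmark is the following problem.

\medskip\noindent\textbf{SYSTEM:}
\[
\text{Max }\sum_nU_n(q_n)\quad\text{over }q\ge0,\quad\text{s.t. }(q/p)_S\le f(S)\text{ for all }S.
\]

Let $q^*$ be its unique solution and $w^*:=q^*/p$. If $U_n'(0)=\infty$, then $q_n^*>0$, since otherwise a small move toward a positive feasible vector would gain utility. The \emph{price} of a slot for client $n$, $\psi_n^*:=p_nU_n'(q_n^*)$, is therefore finite. Let $\lambda_1>\dots>\lambda_K$ be the distinct prices, let $\lambda_{K+1}:=0$, and put
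\[
B_k:=\{n:\psi_n^*=\lambda_k\},\qquad H_k:=B_1\cup\dots\cup B_k,\qquad \Delta_k:=\lambda_k-\lambda_{k+1},
\]
with $H_0:=\emptyset$. We call the $B_k$ \emph{blocks}, and we call a set $S$ \emph{tight} if $w^*_S=f(S)$.

\begin{lemma}\label{lem:tight}
Every $H_k$ is tight. Consequently:
\begin{enumerate}[(i)]
\item With $s_k(t):=f(H_k)-\pi_{H_k}(t)\ge0$, every policy satisfies
\[
\ell(t):=\langle\psi^*,w^*-\pi(t)\rangle=\sum_k\Delta_ks_k(t)\ge0.
\]
\item If period $t+1$ uses a priority order in which the numbers $a_n$ are nonincreasing, and $S_\theta:=\{n:a_n>\theta\}$, then
\[
\langle a,\pi(t)-w^*\rangle=\int_{-\infty}^\infty\big(f(S_\theta)-w^*_{S_\theta}\big)\,d\theta\ge0.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\pi$ be the mean workload of an order that lists $B_1,\dots,B_K$ in turn. First-order optimality and summation by parts give $0\ge\langle\psi^*,\pi-w^*\rangle=\sum_k\Delta_k(f(H_k)-w^*_{H_k})$. Thus $H_k$ is tight whenever $\Delta_k>0$. The only other case is $k=K$ with $\lambda_K=0$. Then each $n\in B_K$ has $q_n^*=1$, so $w_n^*=f(\{n\})$, and $H_K$ is tight because $f$ is subadditive.

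Now (i) follows by summation by parts. For (ii), the coordinates of $\pi(t)-w^*$ sum to zero, so the inner product equals $\int(\pi(t)-w^*)_{S_\theta}\,d\theta$. Each $S_\theta$ is served first, so $\pi_{S_\theta}(t)=f(S_\theta)$.
\end{IEEEproof}

Our results on rates need more of the utilities.

\begin{definition}\label{def:regular}
The utilities are \emph{regular} if each $U_n''$ is continuous and negative on $(0,1]$, and $U_n(y)\ge-Cy^{-\nu}$ there for some $C,\nu>0$. For $\epsilon>0$, we let $\mathcal P_\epsilon:=\{p:\min_nq_n^*\ge\epsilon\}$.
\end{definition}

For $\gamma>0$, the functions $\gamma\log y$ and $\gamma(y^\alpha-1)/\alpha$ with $0\ne\alpha<1$ are regular. They include all utilities used in \cite{HK10}, whose fixed point theorem also assumes positive delivery ratios.

The solution $q^*$ is continuous in $p$. Indeed, it is unique, and for $p'$ close to $p$ the feasible set for $p'$ lies between $1-\eta$ and $1+\eta$ times that for $p$. Hence, if all $U_n'(0)=\infty$, each cube $[p_0,1]^N$ with $p_0>0$ lies in some $\mathcal P_\epsilon$.

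\begin{definition}
Let $Q:=(d(h+T)-d(h))/T$ be the delivery ratios in the $T$ periods that follow a warm-up of $h\ge0$ periods. The \emph{regret} is $T$ times the expected utility gap:
\[
R_{T,h}(p):=T\sum_n\Big(U_n(q_n^*)-\E\,U_n(\max\{Q_n,1/T\})\Big),\qquad R_T:=R_{T,0}.
\]
\end{definition}

Without the floor $1/T$, the expected logarithmic utility on lossy channels would be $-\infty$ under every policy. If all $U_n(0)$ are finite, the floor can be omitted with no change to our results.

Regret has two sources: slots withheld from clients with high prices, and fluctuations of $Q$. For regular utilities and $q^*>0$, define
\[
z:=(Q-q^*)/p,\qquad\kappa_n:=\frac1{p_n^2|U_n''(q_n^*)|}.
\]

\begin{lemma}\label{lem:decomp}
For regular utilities, $p\in\mathcal P_\epsilon$, and any policy,
\begin{equation}\label{eq:decomp}
R_{T,h}=\sum_{t=h}^{h+T-1}\E\ell(t)+T\,\E D,
\end{equation}
where $D:=\sum_n[U_n(q_n^*)+U_n'(q_n^*)(Q_n-q_n^*)-U_n(\max\{Q_n,1/T\})]$. For large $T$, we have $c|z|^2\le D\le CT^\nu$. If also $\min_nQ_n\ge\epsilon/2$, then $D\le C|z|^2$ and
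\begin{equation}\label{eq:taylor}
D=\frac12\sum_n z_n^2/\kappa_n+o(|z|^2)\quad\text{as }z\to0.
\end{equation}
These estimates are uniform over $\mathcal P_\epsilon$.
\end{lemma}
\begin{IEEEproof}
Equation (\ref{eq:decomp}) follows from (\ref{eq:noise}). On $\mathcal P_\epsilon$ we have $p_n\ge\epsilon/\tau$. On $[\epsilon/2,1]$, the function $-U_n''$ is uniformly continuous and lies between positive constants. Taylor's theorem thus gives the required estimates for each term of $D$ with $Q_n\ge\epsilon/2$.

If $1/T\le Q_n<\epsilon/2$, concavity shows that the $n$th term is at least its value at $\epsilon/2$, which is at least $c$. Lowering $Q_n$ below $1/T$ changes the term by only $O(1/T)$. The bound $CT^\nu$ follows from regularity.
\end{IEEEproof}

\section{A Bidding Rule for the Weighted Transmission Policy}\label{sec:bid}

Let $\beta_t:=t^{1/4}$. The first period uses any priority order. After each period $t\ge1$, the system proceeds as follows.

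\begin{enumerate}[Step 1:]
\item Client $n$ computes $x_n(t):=\dfrac{d_n(t)+\beta_t}{t+2\beta_t}\in(0,1)$ and bids $\rho_n(t):=x_n(t)U_n'(x_n(t))>0$.
\item In period $t+1$, the AP serves the clients in increasing order of $u_n(t)/\rho_n(t)$, breaking ties by index.
\end{enumerate}

Step 2 is the WT policy of \cite{HK10}, and we call the whole scheme \emph{WT with running bids} (WT-RB). The bid in Step 1 maximizes the client's net utility when a unit of delivery ratio costs $U_n'(x_n(t))$. We assume that clients follow this rule.

The order in Step 2 is the decreasing order of
\[
\psi_n(t):=r_n(t)U_n'(x_n(t)),\qquad r_n(t):=\frac{d_n(t)+\beta_t}{u_n(t)}\in(0,\infty].
\]
Thus the client's delivery count and the AP's slot count together form an estimate $r_n$ of $p_n$. The term $\beta_t$ makes this estimate optimistic, so that early failures cannot shut a client out.

\begin{theorem}\label{thm:conv}
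For all $p_0,\delta>0$ there are $C,c>0$ such that, under WT-RB,
\[
\PP\big(|q(T)-q^*|>\delta\big)\le Ce^{-cT^{1/8}}\qquad\text{for all }T\ge1\text{ and }p\in[p_0,1]^N.
\]
In particular, $q(T)\to q^*$ with probability one. Neither regularity nor $q^*>0$ is needed.
\end{theorem}
\begin{IEEEproof}
We first derive a drift inequality for the true prices, and then bound the error caused by estimating them. To handle infinite derivatives, let $\varphi(y):=y/(1+y)$ and $\varphi(\infty):=1$. Note that $|\varphi(\theta y)-\varphi(y)|\le|\log\theta|/4$ for $\theta>0$. Define
\[
g_n(y):=\varphi(\psi_n^*)-\varphi(p_nU_n'(y)),\qquad
\Phi(q):=\sum_n\frac1{p_n}\int_{q_n^*}^{q_n}g_n(y)\,dy.
\]
The map $(p_n,y)\mapsto\varphi(p_nU_n'(y))$ is continuous on $[p_0,1]\times[0,1]$ and strictly decreasing in $y$. So $\Phi$ is bounded and convex. By compactness, the $g_n$ have a common modulus of continuity, and $\Phi(q)\ge c_\delta>0$ whenever $|q-q^*|\ge\delta$, uniformly in $p$.

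We have $q(t+1)-q(t)=(Y(t+1)-q(t))/(t+1)$, and convexity gives $\Phi(q)\le\langle\nabla\Phi(q),q-q^*\rangle$. Hence
\begin{equation}\label{eq:global}
(t+1)\Phi(q(t+1))\le t\Phi(q(t))+\sum_ng_n\cdot(Y_n/p_n-w_n^*)+o(1),
\end{equation}
with a deterministic $o(1)$. Here and below, $g_n$ is evaluated at $q_n(t)$, and $Y_n$ and $A_n$ at $t+1$. Put $\hat g_n:=\varphi(\psi_n^*)-\varphi(\psi_n(t))$ and
\[
b_n:=g_n-\hat g_n=\varphi(\psi_n(t))-\varphi\big(p_nU_n'(q_n(t))\big)\in[-1,1].
\]
The sum in (\ref{eq:global}) equals
\begin{equation}\label{eq:split}
\sum_n\big[g_n\cdot(Y_n/p_n-A_n)+\hat g_n\cdot(A_n-w_n^*)\big]+\sum_nb_n(A_n-w_n^*).
\end{equation}
By Lemma \ref{lem:tight}, $\langle\varphi(\psi(t)),\pi(t)-w^*\rangle\ge0$, while
\[
\langle\varphi(\psi^*),\pi(t)-w^*\rangle=-\sum_k\big(\varphi(\lambda_k)-\varphi(\lambda_{k+1})\big)s_k(t)\le0.
\]
Together with (\ref{eq:noise}), this shows that the first sum in (\ref{eq:split}) has nonpositive conditional mean. It is also bounded. Fix $\eta\in(0,1/2)$. By Azuma's inequality, its total over $\sqrt T\le t<T$ is at most $\eta T$, except with probability $Ce^{-cT}$.

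By (\ref{eq:line}), except with probability $2NTe^{-8\eta p_0T^{1/8}}$, all $n$ and all $t$ in this range satisfy
\[
(1-\eta)p_n\le r_n(t)\le(1+\eta)p_n+2\beta_t/u_n(t).
\]
Also, $|x_n(t)-q_n(t)|\le\beta_t/t$. For large $T$ it follows that $b_n\ge-\eta$, and that $b_n\le\eta$ whenever $u_n(t)\ge\sqrt T$. The second sum in (\ref{eq:split}) is therefore at most $2\eta\tau+\sum_nA_n\one\{u_n(t)<\sqrt T\}$. The last term totals at most $N(\sqrt T+\tau)$ over all periods.

Summing (\ref{eq:global}) over $\sqrt T\le t<T$ now gives $\Phi(q(T))\le(2\tau+1)\eta+o(1)$ outside the two exceptional events. Choosing $\eta<c_\delta/(2\tau+1)$ proves the bound, and the Borel--Cantelli lemma gives convergence.
\end{IEEEproof}

\section{The Rate of Convergence}\label{sec:rate}

We first prove that the regret of WT-RB is bounded. We then compute its limit, and finally apply both results to fixed bids and to known channels.

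\subsection{Bounded Regret}

The difficulty comes from small price gaps. Two blocks whose prices differ by $\Delta$ may be served in the wrong order for about $\Delta^{-2}$ periods. We show that only $O(1/\Delta)$ slots are misallocated in expectation, each at a cost of $\Delta$.

\begin{theorem}\label{thm:rate}
Let the utilities be regular and let $\epsilon>0$. There is a constant $C$, depending only on $N$, $\tau$, $\epsilon$, and the utilities, such that under WT-RB
\[
R_T(p)\le C,\qquad\E|q(T)-q^*|^4\le C/T^2,\qquad\sum_{t\ge0}\E\ell(t)\le C
\]
for all $T\ge1$ and all $p\in\mathcal P_\epsilon$.
\end{theorem}
\begin{IEEEproof}
We describe the dynamics near the optimum, bound the drift of the square of a Lyapunov function, and then count misallocated slots. All constants are uniform over $\mathcal P_\epsilon$.

\emph{Local dynamics.} Let $\Gamma_t(\delta)$ be the event that $|x_n(t)-q_n^*|\le\delta$ and $|r_n(t)-p_n|\le\delta$ for all $n$. Since $r_n=p_n(d_n+\beta_t)/(d_n-m_n)$, Theorem \ref{thm:conv} and Azuma's inequality give, for each fixed $\delta$,
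\begin{equation}\label{eq:local}
\PP\big(\Gamma_t(\delta)^c\big)\le Ce^{-ct^{1/8}}.
\end{equation}
Fix a small $\delta_0$ and a large $t_0$, and let $\Gamma_t:=\Gamma_t(\delta_0)$. We omit the argument $t$ and mark time $t+1$ by a superscript $+$. On $\Gamma_t$ we have $u_n=(t+2\beta_t)x_n/r_n\ge ct$. Since $\beta_{t+1}-\beta_t=O(t^{-3/4})$, on this event
\begin{equation}\label{eq:inc}
x_n^+-x_n=\frac{Y_n^+-x_n}{t}+O(t^{-7/4}),\qquad
r_n^+-r_n=\frac{Y_n^+-r_nA_n^+}{u_n}+O(t^{-7/4}).
\end{equation}
In particular, $\Gamma_t$ implies $\Gamma_{t+1}(2\delta_0)$ for $t\ge t_0$. Further, $r_n-p_n=(m_n+\beta_t)/u_n$, so
\begin{equation}\label{eq:r4}
\E\big[|r-p|^4\one_{\Gamma_t}\big]\le C/t^2.
\end{equation}

\emph{Drift.} Extend $U_n$ beyond $1$ by its second-order Taylor polynomial at $1$, so that $c\le-U_n''\le C$ on $[\epsilon/2,\infty)$. For $|r_n-p_n|\le2\delta_0$, the equation $r_nU_n'(y_n)=\psi_n^*$ has a unique solution $y_n\in[\epsilon/2,2]$. It has a bounded continuous derivative in $r_n$, and $|y_n-q_n^*|\le C|r_n-p_n|$. On the box that defines $\Gamma_t(2\delta_0)$, let
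\[
V(x,r):=\sum_n\frac1{p_n}\int_{x_n}^{y_n}\big(r_nU_n'(v)-\psi_n^*\big)\,dv,\qquad e_n:=r_nU_n'(x_n)-\psi_n^*.
\]
The quantities $V$, $|e|^2$, and $|x-y|^2$ are within constant factors of one another. We have
\[
\partial V/\partial x_n=-e_n/p_n,\qquad\partial V/\partial r_n=\big(U_n(y_n)-U_n(x_n)\big)/p_n.
\]
Hence $|\nabla V|\le C\sqrt V$, and $V$ has bounded second derivatives. Moreover, for some $c_0>0$,
\begin{equation}\label{eq:restore}
\sum_n\frac{e_n(y_n-x_n)}{p_n}-V=\sum_n\frac{r_n}{p_n}\int_{x_n}^{y_n}\big(U_n'(x_n)-U_n'(v)\big)\,dv\ge2c_0V.
\end{equation}

Let $V(t):=V(x(t),r(t))$ on $\Gamma_t(2\delta_0)$, and $V(t):=0$ elsewhere. On $\Gamma_t$, for $t\ge t_0$, Taylor's theorem with (\ref{eq:noise}) and (\ref{eq:inc}) gives
\[
\E[V^+-V\mid\F_t]\le-\frac1t\sum_ne_n\Big(\pi_n-\frac{x_n}{p_n}\Big)+\frac{C\sqrt V}{t}\big(|r-p|+t^{-3/4}\big)+\frac C{t^2}.
\]
Write
\[
\pi_n-\frac{x_n}{p_n}=(\pi_n-w_n^*)+\frac{y_n-x_n}{p_n}+\frac{q_n^*-y_n}{p_n}.
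\]
By Lemma \ref{lem:tight}, the first part contributes $\langle\psi-\psi^*,\pi-w^*\rangle\ge\ell$ to the sum. By (\ref{eq:restore}), the second contributes at least $(1+2c_0)V$. The third contributes $O(\sqrt V|r-p|)$. With $\xi:=|r-p|^2+1/t$, Young's inequality gives
\[
\E[V^+-V\mid\F_t]\le\frac{-\ell-(1+c_0)V+C\xi}{t}.
\]
We also have $(V^+-V)^2\le C(V/t^2+t^{-4})$. Expanding the square and using Young's inequality again,
\[
\E[(V^+)^2-V^2\mid\F_t]\le\frac{-2V\ell-(2+c_0)V^2+C\xi^2}{t}\quad\text{on }\Gamma_t.
\]
Let $v_t:=\E V(t)^2$. Since $V$ and $\ell$ are bounded, (\ref{eq:local}) and (\ref{eq:r4}) yield
\begin{equation}\label{eq:rec}
v_{t+1}\le\Big(1-\frac{2+c_0}t\Big)v_t-\frac2t\,\E[V(t)\ell(t)]+\frac C{t^3}.
\end{equation}
By (\ref{eq:chung}), $v_t\le C/t^2$. On $\Gamma_t$ we have $|q(t)-q^*|\le C(\sqrt V+|r-p|+\beta_t/t)$, and the fourth moment bound follows. Next, multiply (\ref{eq:rec}) by $t$ and sum by parts. For every $t'\ge t_0$,
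\begin{equation}\label{eq:tail}
2\sum_{t\ge t'}\E[V(t)\ell(t)]\le t'v_{t'}+\sum_{t>t'}v_t+\sum_{t\ge t'}\frac C{t^2}\le\frac C{t'}.
\end{equation}

\emph{Misallocated slots.} Under any priority order, $s_K(t)=0$. Fix $k<K$, and let $T_k:=\max\{t_0,\lceil\Delta_k^{-2}\rceil\}$. For the early periods, the tightness of $H_k$, the moment bound, and $\Delta_k\le C$ give
\[
\Delta_k\sum_{t<T_k}\E s_k(t)=\Delta_kT_k\sum_{n\in H_k}\frac{q_n^*-\E q_n(T_k)}{p_n}\le C\Delta_k\sqrt{T_k}\le C.
\]
Now let $t\ge T_k$. If $s_k(t)>0$, then some $i\notin H_k$ precedes some $j\in H_k$ in the order. On $\Gamma_t$ this forces $e_i-e_j\ge\Delta_k$, and so $V\ge c\Delta_k^2$. As $\Delta_ks_k\le\ell$, we get
\[
\Delta_ks_k(t)\le C\Delta_k^{-2}V(t)\ell(t)+C\one_{\Gamma_t^c}.
\]
By (\ref{eq:tail}) and (\ref{eq:local}), the expected sum over $t\ge T_k$ is at most $C/(\Delta_k^2T_k)+C\le C$. Adding over $k$ proves $\sum_t\E\ell(t)\le C$.

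Finally, Lemma \ref{lem:decomp} gives $\E D\le C\E|z|^2+CT^\nu\PP(\min_nQ_n<\epsilon/2)$. This is at most $C/T$ by the moment bound and Theorem \ref{thm:conv}. So (\ref{eq:decomp}) bounds $R_T$ for large $T$. The remaining $T$ are covered by $R_T\le T\sum_n(U_n(1)-U_n(1/T))$.
\end{IEEEproof}

\subsection{The Exact Constant}

In this subsection the utilities are regular.

\begin{definition}
A vector $p$ is \emph{nondegenerate} if it is lossy, $q^*>0$, and $H_1,\dots,H_K$ are the only nonempty tight sets.
\end{definition}

The last condition is stable, and it holds for almost every weighting of the utilities.

\begin{lemma}\label{lem:generic}
The nondegenerate vectors form an open set, on which the blocks are locally constant. Further, fix a lossy $p$ and replace each $U_n$ by $\gamma_nU_n$. Then $p$ is nondegenerate for almost every $\gamma>0$ at which $q^*>0$.
\end{lemma}
\begin{IEEEproof}
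Under a small change of a nondegenerate $p$, slack constraints stay slack and strict inequalities between prices persist. So each $H_k$ remains an upper level set of the prices, and is tight by Lemma \ref{lem:tight}. No new level set appears, since it would be tight as well.

For the second claim, we first show that tight sets are nested when $p$ is lossy and $q^*>0$. Let $S$ and $S'$ be tight, with neither containing the other. By concavity,
\[
\min\{\tau,G_S\}+\min\{\tau,G_{S'}\}\ge\min\{\tau,G_{S\cup S'}\}+\min\{\tau,G_{S\cap S'}\}.
\]
Tightness and feasibility give the reverse inequality in expectation. So equality holds almost surely, and $S\cap S'$ is tight. Conditioning on $G_n>\tau$ for all $n\notin S\cap S'$ shows that $f(S\cap S')=\tau$. No slots are then left for the other clients, which contradicts $q^*>0$.

Degeneracy therefore requires a tight $S$ with $H_{k-1}\subsetneq S\subsetneq H_k$. Fix these three sets. The group $S\setminus H_{k-1}$ has a prescribed total workload and a common positive price. By strict concavity, these conditions determine that price from the weights in the group, and scaling those weights scales the price by the same factor. The same holds for $H_k\setminus S$. The two prices thus agree for at most one scaling of the weights in the first group. By Fubini's theorem, this happens on a null set of $\gamma$.
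\end{IEEEproof}

For lossy $p$ with $q^*>0$, let $J_k:=\max\{\tau-G_{H_k},0\}$ be the number of slots left in a period after serving $H_k$. Define
\begin{align*}
\sigma_k^2&:=\sum_{n\in B_k}w_n^*\frac{1-p_n}{p_n}+\operatorname{Var}(J_{k-1}-J_k)+2\operatorname{Cov}(G_{B_k},J_k),\\
L_0(p)&:=\frac12\sum_k\frac{\sigma_k^2}{\kappa_{B_k}},\qquad
L_1(p):=\frac12\sum_k\lambda_k^2\sum_{n\in B_k}\kappa_n\Big(1-\frac{\kappa_n}{\kappa_{B_k}}\Big)\frac{1-p_n}{q_n^*}.
\end{align*}
The constant $L_0$ will come from the total service of each block, and $L_1$ from its division within the block. To separate the two, define the seminorm
\[
\|a\|^2:=\sum_k\sum_{n\in B_k}\kappa_n(a_n-\bar a_k)^2,\qquad\bar a_k:=(\kappa a)_{B_k}/\kappa_{B_k}.
\]
The diagonal entries of this quadratic form are $\kappa_n(1-\kappa_n/\kappa_{B_k})$, and
\begin{equation}\label{eq:pyth}
\sum_n z_n^2/\kappa_n=\sum_kz_{B_k}^2/\kappa_{B_k}+\|z/\kappa\|^2.
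\end{equation}

\begin{lemma}\label{lem:block}
Let $p$ be lossy with $q^*>0$. Then all $\sigma_k^2>0$. Consider policies, one for each $T$, such that $\sum_{t=h}^{h+T-1}\E\ell(t)=O(1)$ and $\E Q\to q^*$. For any events $\mathcal E_T$ with $\PP(\mathcal E_T)\to1$,
\[
\liminf_{T\to\infty}T\,\E\big[z_{B_k}^2\one_{\mathcal E_T}\big]\ge\sigma_k^2.
\]
If also $\E|z|^4=O(T^{-2})$, then $T\,\E z_{B_k}^2\to\sigma_k^2$.
\end{lemma}
\begin{IEEEproof}
Consider one period, with expectations conditioned on the past. Put
\[
\hat s_j:=\tau-J_j-A_{H_j},\qquad\mu:=\sum_{n\in B_k}(Y_n/p_n-A_n),\qquad X:=\mu+J_{k-1}-J_k-w^*_{B_k}.
\]
Then $\hat s_j$ is a nonnegative integer with mean $s_j$, where $s_0:=0$. The variable $X$ is bounded, it has mean zero by Lemma \ref{lem:tight}, and
\begin{equation}\label{eq:period}
(Y/p)_{B_k}-w^*_{B_k}=X-(\hat s_k-\hat s_{k-1}).
\end{equation}

We compute $\E X^2$. As in (\ref{eq:noise}), $\E\mu^2=\sum_{n\in B_k}\pi_n(1-p_n)/p_n$. The variable $\mu$ has mean zero even when all $G_j$ with $j\notin B_k$ are given, so $\E[\mu J_{k-1}]=0$. If $J_k>0$ and $\hat s_k=0$, then every packet in $H_k$ is delivered, and $\mu=\E G_{B_k}-G_{B_k}$. Thus the bounded variables $\mu J_k$ and $(\E G_{B_k}-G_{B_k})J_k$ agree except with probability at most $s_k$. It follows that
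\[
\E X^2=\sum_{n\in B_k}\pi_n\frac{1-p_n}{p_n}+\operatorname{Var}(J_{k-1}-J_k)+2\operatorname{Cov}(G_{B_k},J_k)+O(s_k).
\]

Since $p$ is lossy, all $q_n^*<1$, and so all $\Delta_j>0$. The expected total of each $s_j$ over the $T$ periods is therefore $O(1)$. Summing (\ref{eq:period}) gives $Tz_{B_k}=M-W$, where $M$ is a sum of $T$ bounded martingale differences and
\[
\E M^2=T\sigma_k^2+o(T),\qquad\E|W|=O(1),\qquad|W|\le\tau T.
\]
By Azuma's inequality, $\E|MW|\le T^{2/3}\E|W|+CT^2\PP(|M|>T^{2/3})=o(T)$. Since $\E M^4=O(T^2)$, we also have $\E[M^2\one_{\mathcal E_T^c}]=o(T)$. These two estimates prove the lower bound. Under the fourth moment assumption, $\E W^4=O(T^2)$. Then $\E W^2\le(\E|W|)^{2/3}(\E W^4)^{1/3}=o(T)$, which gives the limit.

Finally, with a fixed positive probability all $G_n$ exceed $\tau$, and nothing is delivered. By (\ref{eq:period}), $\E X^2\ge c-C(s_k+s_{k-1})$. Averaging over periods under WT-RB, which meets the hypotheses by Theorem \ref{thm:rate}, gives $\sigma_k^2\ge c$.
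\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Let the utilities be regular and let $h=o(T)$. Under WT-RB, uniformly on compact sets of nondegenerate $p$,
\[
R_{T,h}(p)=L_0(p)+L_1(p)+\sum_{t\ge h}\E\ell(t)+o(1)\qquad\text{as }T\to\infty.
\]
The sum tends to zero, uniformly on such sets, if $h\to\infty$. It is zero for every $h$ if $K=1$.
\end{theorem}
\begin{IEEEproof}
We first show that the policy equalizes the estimated prices within each block up to $o(t^{-1/2})$. We then evaluate the two parts of (\ref{eq:pyth}). By Lemma \ref{lem:generic}, on a compact set of nondegenerate $p$ the gaps $\Delta_k$ and the slacks of the sets that are not tight are bounded away from zero. All estimates below, and those of Lemma \ref{lem:block} under WT-RB, are therefore uniform.

Let $\delta\le\delta_0$ be small. On $\Gamma_t(\delta)$ every $H_k$ is served first, so $\ell(t)=0$ and $\pi_{B_k}=w^*_{B_k}$. With (\ref{eq:local}) and $s_K=0$, this proves the claims about the sum.

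Let $Z(t):=\|\psi(t)\|^2=\|e(t)\|^2$ on $\Gamma_t(2\delta_0)$, and $Z(t):=0$ elsewhere. On $\Gamma_t(\delta)$, for large $t$, (\ref{eq:inc}) and the continuity of $U_n''$ give $|\psi^+-\psi|\le C/t$ and
\[
\Big|\E[\psi_n^+-\psi_n\mid\F_t]+\frac{\pi_n-w_n^*}{\kappa_nt}\Big|\le\frac{\omega(\delta)}t,
\]
where $\omega(\delta)\to0$ as $\delta\to0$. Expand $Z^+$. The block means drop out because $\pi_{B_k}=w^*_{B_k}$, and we obtain
\[
\E[Z^+-Z\mid\F_t]\le-\frac2t\langle\psi,\pi-w^*\rangle+\frac{C\omega(\delta)\sqrt Z}t+\frac C{t^2}.
\]
If $\theta$ lies strictly between the smallest and largest $\psi_n$ in a block, then $\{n:\psi_n>\theta\}$ splits that block and is not tight. Lemma \ref{lem:tight}(ii) thus gives $\langle\psi,\pi-w^*\rangle\ge c\sqrt Z$. Also, $\sqrt Z\le C\delta$ on $\Gamma_t(\delta)$. Using (\ref{eq:local}), for each small $\delta$ and all sufficiently large $t$ we get
\[
\E Z(t+1)\le\Big(1-\frac c{\delta t}\Big)\E Z(t)+\frac C{t^2},
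\]
with $c$ and $C$ independent of $\delta$. By (\ref{eq:chung}), $\limsup_t t\,\E Z(t)\le C/(c/\delta-1)$. Letting $\delta\to0$ gives $t\,\E Z(t)\to0$.

Put $z(t):=(q(t)-q^*)/p$. On $\Gamma_t$, linearize $e_n$ at $(q_n^*,p_n)$, and use $r_n-p_n=(m_n+\beta_t)/u_n$, $u_n/t\to w_n^*$, and $\beta_t=o(\sqrt t)$. This gives
\[
\sqrt t\,e_n(t)=-\frac{\sqrt t\,z_n(t)}{\kappa_n}+\frac{\psi_n^*}{q_n^*}\,\frac{m_n(t)}{\sqrt t}+\chi_n(t),
\]
where $\chi_n(t)\one_{\Gamma_t}\to0$ in probability. The other three terms, restricted to $\Gamma_t$, have bounded fourth moments, so this convergence also holds in mean square. From $t\,\E Z(t)\to0$, (\ref{eq:local}), and (\ref{eq:noise}), we conclude that
\[
t\,\E\|z(t)/\kappa\|^2=t^{-1}\,\E\|\psi^*m(t)/q^*\|^2+o(1)\to2L_1.
\]

For the window, $Tz=(T+h)z(T+h)-hz(h)$, where the last term is absent if $h=0$. By Theorem \ref{thm:rate}, that term has fourth moment $O(h^2)=o(T^2)$. Thus $\E|z|^4=O(T^{-2})$ and $T\,\E\|z/\kappa\|^2\to2L_1$. Lemma \ref{lem:block} gives $T\sum_k\E z_{B_k}^2/\kappa_{B_k}\to2L_0$.

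Since $|Q_n-q_n(T+h)|\le h/T$, Theorem \ref{thm:conv} shows that the event $\min_nQ_n<\frac12\min_nq_n^*$ contributes $o(1)$ to $T\,\E D$. Off this event, the fourth moment bound makes the remainder in (\ref{eq:taylor}) negligible. By (\ref{eq:pyth}), $T\,\E D\to L_0+L_1$, and (\ref{eq:decomp}) completes the proof.
\end{IEEEproof}

\subsection{Fixed Bids and Known Channels}

The $ACCESS$-$POINT$ problem of \cite{HK10} is $SYSTEM$ with $U_n(y)=\rho_n\log y$.

\begin{corollary}\label{cor:wt}
For fixed positive bids $\rho$ and any $p_0>0$, the regret of WT for $ACCESS$-$POINT$ is bounded uniformly in $T$ and $p\in[p_0,1]^N$. If $p$ is nondegenerate, $h\to\infty$, and $h=o(T)$, then
\[
R_{T,h}\to\frac12\sum_k\bigg[\frac{\lambda_k^2\sigma_k^2}{\rho_{B_k}}+\sum_{n\in B_k}\rho_n\Big(1-\frac{\rho_n}{\rho_{B_k}}\Big)\frac{1-p_n}{q_n^*}\bigg].
\]
\end{corollary}
\begin{IEEEproof}
For these utilities, Step 1 always returns the bid $\rho_n$, so WT-RB is WT. Apply Theorems \ref{thm:rate} and \ref{thm:exact}, with $\kappa_n=\rho_n/\lambda_k^2$ for $n\in B_k$.
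\end{IEEEproof}

\begin{corollary}\label{cor:known}
If the AP knows $p$ and serves clients in decreasing order of $p_nU_n'(x_n(t))$, then Theorems \ref{thm:conv}--\ref{thm:exact} hold under the same hypotheses, with $L_1$ replaced by $0$.
\end{corollary}
\begin{IEEEproof}
Set $r(t)\equiv p$ in the proofs. Then $b_n=o(1)$ in the proof of Theorem \ref{thm:conv}. In the other two proofs, the increments of $r$ and all terms arising from $r-p$ vanish, including the term with $m_n$ in the linearization of $e_n$.
\end{IEEEproof}

\section{Lower Bounds for All Policies}\label{sec:lower}

We now show that both constants are optimal. We use the van Trees inequality \cite{VT68,GL95} in the following form. Let an observation take finitely many values, with positive probabilities that are smooth in a parameter $\theta$ in a compact box, and let $\mathcal I(\theta)$ be its Fisher information matrix. Draw $\theta$ from a continuously differentiable density that vanishes on the boundary of the box and has a finite information matrix $\mathcal I_0$. Then every estimator $\tilde\theta$ satisfies
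\[
\E\big[(\tilde\theta-\theta)(\tilde\theta-\theta)^{\top}\big]\succeq\big(\E\,\mathcal I(\theta)+\mathcal I_0\big)^{-1}.
\]

\begin{theorem}\label{thm:lower}
Let the utilities be regular, let $p$ be lossy with $q^*>0$, and let $h=o(T)$. For each $T$ take any policy, which may depend on $T$, $h$, $p$, and the utilities.
\begin{enumerate}[(i)]
\item We have $\liminf_{T}R_{T,h}(p)\ge L_0(p)>0$.
\item If $p$ is nondegenerate and the same policy is used for all $p'$ in a neighborhood $\mathcal N$ of $p$, then
\[
\liminf_{T\to\infty}\ \sup_{p'\in\mathcal N}R_{T,h}(p')\ge L_0(p)+L_1(p).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In each part, pass to a subsequence that attains the lower limit, which we may assume finite. By Lemma \ref{lem:decomp}, $\sum_{t=h}^{h+T-1}\E\ell(t)=O(1)$ and $\E|z|^2=O(1/T)$. So Lemma \ref{lem:block} applies at $p$ and, in part (ii), at every $p'$ close to $p$. Fix $\eta\in(0,1)$, and let $\mathcal E_T:=\{|z|\le\delta\}$ for a small $\delta$. Then $\PP(\mathcal E_T)\to1$.

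For (i), equations (\ref{eq:taylor}) and (\ref{eq:pyth}) give $2D\ge(1-\eta)\one_{\mathcal E_T}\sum_kz_{B_k}^2/\kappa_{B_k}$. Apply Lemma \ref{lem:block} and let $\eta\to0$.

For (ii), we turn the realized delivery ratios into an estimator of $\theta:=(\log p_n')_n$. Below, $z$ and $D$ refer to the true vector $p'$, whereas $\kappa$, $\psi^*$, and $\|\cdot\|$ refer to $p$. Define the quadratic form $\Lambda(a):=\|\psi^*a\|^2$. Let $\hat\theta_n:=-\log U_n'(Q_n)$ if $0<Q_n<1$, and $\hat\theta_n:=0$ otherwise. As $p'\to p$ and $z\to0$,
\[
\hat\theta_n-\theta_n=-\log\big(p_n'U_n'(q_n^*(p'))\big)+\frac{z_n}{\kappa_n\psi_n^*}+o(|z|).
\]
By Lemma \ref{lem:generic}, the first term on the right is constant on each block. Hence $\Lambda(\hat\theta-\theta)=\|z/\kappa\|^2+o(|z|^2)$. By (\ref{eq:taylor}) and (\ref{eq:pyth}), we can choose $\delta$ so that, for all $p'$ close to $p$,
\[
2D\ge(1-\eta)\Big(\sum_kz_{B_k}^2/\kappa_{B_k}+\Lambda(\hat\theta-\theta)\Big)\quad\text{on }\mathcal E_T.
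\]

Restrict $\theta$ to a small closed box $\Theta$ centered at $\log p$, and let $\tilde\theta\in\Theta$ minimize $\Lambda(\tilde\theta-\hat\theta)$. This is a Euclidean projection onto a convex set, taken modulo the null space of $\Lambda$. So $\Lambda(\tilde\theta-\theta)\le\Lambda(\hat\theta-\theta)$. Off $\mathcal E_T$ we have $2D\ge c\delta^2$, which exceeds $\Lambda(\tilde\theta-\theta)$ if $\Theta$ is small enough. Therefore, on every sample path,
\begin{equation}\label{eq:pointwise}
\frac{2TD}{1-\eta}\ge T\,\one_{\mathcal E_T}\sum_kz_{B_k}^2/\kappa_{B_k}+T\Lambda(\tilde\theta-\theta).
\end{equation}

Draw $\theta$ from a product of squared cosine densities on $\Theta$, and write $\E_\Theta$ for the average over this prior. By Lemma \ref{lem:block} and Fatou's lemma, the mean of the first term on the right of (\ref{eq:pointwise}) has lower limit at least $\sum_k\E_\Theta[\sigma_k^2(p')]/\kappa_{B_k}$.

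For the second term, take as the observation the record of all decisions and outcomes in the $T+h$ periods. Its probability is $\prod_n(p_n')^{d_n}(1-p_n')^{u_n-d_n}$ times a factor that does not depend on $\theta$. The score for $\theta_n$ is thus $m_n(T+h)/(1-p_n')$. By (\ref{eq:noise}), $\mathcal I(\theta)$ is diagonal, with entries
\[
\frac{\E d_n(T+h)}{1-p_n'}=T\,\frac{q_n^*(p')}{1-p_n'}+o(T).
\]
Let $\Lambda_{nn}$ denote the diagonal entries of $\Lambda$. By the van Trees inequality, the mean of the second term has lower limit at least
\[
\sum_n\frac{\Lambda_{nn}}{\E_\Theta[q_n^*(p')/(1-p_n')]}.
\]
As $\Theta$ shrinks, the two lower bounds tend to $2L_0(p)$ and $2L_1(p)$. The supremum of the regret is at least its prior mean, and $R_{T,h}\ge T\,\E D$. Letting $\eta\to0$ proves (ii).
\end{IEEEproof}

Theorem \ref{thm:exact} is locally uniform, and $L_0+L_1$ is continuous at nondegenerate $p$. So WT-RB, with $h\to\infty$ and $h=o(T)$, attains the bound in (ii) as $\mathcal N$ shrinks to $p$. At such $p$ and for such $h$, the policy of Corollary \ref{cor:known} attains the bound in (i).

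Lastly, the positivity assumption in Theorem \ref{thm:rate} cannot be dropped. The argument is a change of measure in the manner of Lai and Robbins \cite{LR85}.

\begin{theorem}
Let $N=2$, $\tau=1$, and $U_n(y)=\log(1+y)$. No policy has bounded regret $R_T$ at both $p=(\frac12,\frac14)$ and $p'=(\frac12,\frac12)$.
\end{theorem}
\begin{IEEEproof}
At $p$ we have $q^*=(\frac12,0)$ and $\psi^*=(\frac13,\frac14)$, so $\ell(t)\ge\pi_2(t)/12$. Concavity and $U_n'\le1$ give $R_T(p)\ge\E u_2(T)/12-2$. If $R_T(p)$ is bounded, there is thus an $M$ with $\PP_p(u_2(T)\le M)\ge\frac12$ for all $T$. On this event the likelihood ratio of $p'$ to $p$ is at least $(2/3)^M$. So under $p'$ we have $Q_2\le M/T$ with probability bounded away from zero. Since $q^*(p')=(\frac14,\frac14)$, Lemma \ref{lem:decomp} gives $R_T(p')\ge cT$ for large $T$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}

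We have shown that the weighted transmission policy maximizes total utility without channel knowledge when clients revise their bids in every period by a simple rule. For regular utilities and a positive optimum, its regret is bounded, and this order is optimal on lossy channels. For nondegenerate instances, after a sublinear warm-up, it also attains the best local minimax constant. That constant is the sum of a cost of channel noise and a cost of learning.

Some questions remain. We have not determined how the constant in Theorem \ref{thm:rate} grows with $N$ and $\tau$, or the best leading constant at degenerate instances. Our analysis also does not cover the damped bid update of \cite{HK10}, or clients who deviate from the bidding rule.

\end{document}
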